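# Optimal Data-Dependent Error Bounds for Supervised Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi bounds the expected risk of an arbitrary classifier by its model risk, a fitting term, and a generalization term $L\sqrt{C(q)/\delta}$, where $C(q)$ is a posterior uncertainty that depends on a prior. We replace the last term by $LU$, where $U$ is computed from the sample counts, with no prior and no bound on the support size. Let $L\Delta$ be the largest generalization error of any model on the observed sample, and let $\varepsilon=\sqrt{\log(4/\delta)/n}$. Uniformly over discrete distributions, as $\varepsilon\to0$, with probability at least $1-\delta$,
$$\Delta\le U\le\Big(1+\frac{\beta+o(1)}{\sqrt{\log(\max\{\Delta,\varepsilon\}/\varepsilon^2)}}\Big)\Delta+3\varepsilon ,$$
where $\beta=0.28016\ldots$ is Bernstein's constant. Earlier fully empirical bounds lose a constant factor. We prove that no valid bound can have a smaller constant than $\beta$, at any scale $\Delta\asymp\varepsilon^a$ with $0<a<1$.

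**Keywords:** generalization, expected risk, total variation, Bernstein's constant.

## 1 Introduction

A trained network depends on its training data in a way that is hard to describe. It is therefore useful to have bounds on the expected risk that hold for every model and every training algorithm.

Qi [1] gives such a bound. The expected risk is split into model risk, fitting error and generalization error. For losses in $[0,L]$, Pinsker's and Markov's inequalities bound the generalization error by $L\sqrt{C(q)/\delta}$ with probability $1-\delta$. Here $q$ is the empirical distribution, $\bar q$ is the true one, and
$$C(q)=\tfrac12\,\mathbb E_{\bar q|q}D_{KL}(q\|\bar q)$$
is called the classification uncertainty. This bound needs a correct prior on $\bar q$, and it grows polynomially in $1/\delta$.

The smallest quantity that bounds the generalization error of all models is $L\Delta$, where $\Delta=\frac12\|q-\bar q\|_1$. It depends on the unknown $\bar q$. We determine how closely a bound computed from the sample can approach it:

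- There is a valid bound $U\ge\Delta$ with $U\le(1+o(1))\Delta+3\varepsilon$, uniformly over all distributions on a countable instance space (Theorem 2).
- The relative excess of this bound is at most $(\beta+o(1))/\sqrt{\log(\Delta/\varepsilon^2)}$ when $\Delta\asymp\varepsilon^a$, $0<a<1$. Both the rate and the constant are optimal (Theorem 3).
- The resulting bound on expected risk holds for all models simultaneously (Theorem 4).
- Under every prior, $U\le(1+o(1))\sqrt{C(q)}+3\varepsilon$ with probability $1-\delta$, although $U$ does not use the prior (Corollary 1).

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 treat the fitting error and the generalization error. Section 6 combines them, Section 7 compares the result with the classification uncertainty, and Section 8 concludes.

## 2 Related Work

One way to strengthen [1] is to replace Markov's inequality by an exponential inequality for $D_{KL}(q\|\bar q)$ [2–4]. These inequalities depend on the alphabet size, and the loss in Pinsker's inequality remains. Precise posterior tail bounds are available when the prior is Dirichlet [5].

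A second line of work bounds $\Delta$ directly, in terms of the alphabet size [6] or of the unknown distribution [7]. Kawaguchi et al. [8] obtain data-dependent multinomial bounds and apply them to generalization. The closest work to ours is by Cohen, Kontorovich and Wolfer [9]. They prove that, with probability $1-\delta$,
$$\Delta\le\Phi+O(\varepsilon),\qquad \Phi=\sum_z\sqrt{q(z)/n},$$
and that this is tight up to a constant factor. Rescaling $\Phi$ cannot remove that factor. For the uniform distribution on $k$ points, $\Phi/\Delta$ tends to $\sqrt{2\pi}$ when $1\ll k\ll n$, and to $1$ when $k\gg n$. Fully empirical bounds in the sup norm are developed in [10].

Our methods come from the estimation of nonsmooth functionals. Estimating a smooth approximation without bias, and using the dual approximation problem to build two indistinguishable priors, goes back to Lepski, Nemirovski and Spokoiny [11]. Cai and Low [12] found Bernstein's constant in the minimax risk of estimating the $\ell_1$ norm of a bounded Gaussian mean. The Poisson versions of the method are developed in [13, 14], and we borrow the use of unnormalized intensities from [14]. Gains of order $1/\sqrt{\log n}$ over plug-in estimation are familiar from instance-optimal estimation [15, 16]. To our knowledge, the uniform relative guarantee for $\Delta$ with its exact second-order term, and the matching lower bound, are new.

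## 3 Preliminaries

The instance space $\mathcal Z=\mathcal X\times\mathcal Y$ is countable and $\mathcal Y$ is finite. The sample $S^n$ consists of $n$ independent draws from $\bar q$. Its empirical distribution is $q$, and its counts are $N_z=nq(z)$.

A model is any map $f:\mathcal X\to\mathbb R^{|\mathcal Y|}$, and its prediction $p_{Y|x}$ is the softmax of $f(x)$. Put $p(x,y)=q_X(x)p_{Y|x}(y)$. The loss $\ell$ takes values in $[0,L]$, and $R_\ell(f,\nu)=\mathbb E_{(X,Y)\sim\nu}\ell(f(X),Y)$.

**Definition 1 (Risks and errors [1]).** The expected, empirical and model risks are $R_\ell(f,\bar q)$, $R_\ell(f,q)$ and $R_\ell(f,p)$. The generalization and fitting errors are
$$\mathrm{gen}(\ell,f)=|R_\ell(f,\bar q)-R_\ell(f,q)|,\qquad \mathrm{fit}(\ell,f)=|R_\ell(f,p)-R_\ell(f,q)|.$$

For $\delta\in(0,1)$ we write
$$t=\log(4/\delta),\qquad \varepsilon=\sqrt{t/n},\qquad \Lambda=\log(1/\varepsilon).$$
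Since $t>1$, we have $1/n\le\varepsilon^2$. The symbol $o(1)$ refers to $\varepsilon\to0$. Implied constants may depend on the fixed parameters $a,b,\gamma,\kappa$ below, but never on $n,\delta,\sigma,\bar q$ or $\mathcal Z$.

Let $P_j(\lambda)=e^{-\lambda}\lambda^j/j!$. For $N\sim\mathrm{Poi}(\lambda)$, a telescoping sum gives
$$M(\lambda):=\tfrac12\mathbb E|N-\lambda|=\lambda P_{\lfloor\lambda\rfloor}(\lambda).$$
This function is continuous, and $M'(\lambda)=(1+j-\lambda)P_j(\lambda)$ on $(j,j+1)$. Hence $M$ is nondecreasing and 1-Lipschitz, and $M(\lambda)\ge e^{-1}\min\{\lambda,1\}$. Define
$$\tau=\frac1n\sum_zM(n\bar q(z)).$$

**Definition 2 (Bernstein's constant).** A function has *type $\sigma$* if it is entire, of exponential type at most $\sigma$, and polynomially bounded on $\mathbb R$. Bernstein's constant is
$$\beta=\inf_{B\text{ of type }1}\ \sup_{u\in\mathbb R}\big||u|-B(u)\big|=0.28016\ldots$$

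See [17] for this form of the constant and [18] for its value. We use two classical facts. By the Paley–Wiener–Schwartz theorem, the functions of type $\sigma$ are exactly the tempered distributions whose Fourier transform is supported in $[-\sigma,\sigma]$. Also [19, Theorem 6.2.4], a function $B$ of type $\sigma$ satisfies
$$|B(w)|\le e^{\sigma|\operatorname{Im}w|}\sup_{\mathbb R}|B|,\qquad w\in\mathbb C.\tag{1}$$
We call a function *rapidly decreasing* if it is $O(|u|^{-m})$ at infinity for every $m$.

**Lemma 1.** *Every model satisfies $\mathrm{gen}(\ell,f)\le L\Delta$. There is a loss $\ell^*$ such that, for all $q$ and $\bar q$, some models have $R_{\ell^*}(f,\bar q)-R_{\ell^*}(f,q)=L\Delta$ and predictions arbitrarily close to $q_{Y|x}$ at every sampled $x$.*

*Proof.* The positive and negative parts of $\bar q-q$ both have mass $\Delta$, which gives the first claim. Let $\ell^*(v,y)$ be $L$ times the $y$-th binary digit of $\lfloor|v_1|\rfloor$. Adding a constant to all coordinates of $f(x)$ does not change its softmax. We may therefore choose the predictions first, and then shift each $f(x)$ so that $\ell^*(f(x),y)=L\,\mathbf 1\{\bar q(x,y)>q(x,y)\}$. ∎

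**Lemma 2.** *We have $|\mathbb E\Delta-\tau|\le\varepsilon/2$, and $\mathbb Ee^{s(\Delta-\mathbb E\Delta)}\le e^{s^2/(8n)}$ for all real $s$. Consequently, for either sign and every $u>0$,*
$$\Pr\big(\pm(\Delta-\tau)>\varepsilon/2+u\big)\le e^{-2nu^2}.$$
*In particular, $\Pr(\pm(\Delta-\tau)>\frac54\varepsilon)\le\delta/4$.*

*Proof.* Extend the sample to an infinite sequence. Let $N'_z$ be the counts of its first $n'$ terms, where $n'\sim\mathrm{Poi}(n)$ is independent of the sequence. The variable $\frac1{2n}\sum_z|N'_z-n\bar q(z)|$ has mean $\tau$. It differs from $\Delta$ by at most $|n'-n|/(2n)$, whose mean is at most $1/(2\sqrt n)\le\varepsilon/2$. Changing one observation changes $\Delta$ by at most $1/n$, so the rest is the bounded differences inequality [20]. ∎

## 4 Bound on Fitting Error

We make only a small change to this part of [1]. Let $\ell(f(x))$ be the vector $(\ell(f(x),y))_{y\in\mathcal Y}$, and let $\ell^\circ(f(x))$ be this vector with the mean of its entries subtracted.

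**Theorem 1 (Bound on fitting error).** *With $X\sim q_X$,*
$$\mathrm{fit}(\ell,f)\le\Psi(f):=\sqrt{\mathbb E_X\|q_{Y|X}-p_{Y|X}\|_2^2\ \ \mathbb E_X\|\ell^\circ(f(X))\|_2^2}.$$

*Proof.* We have $R_\ell(f,q)-R_\ell(f,p)=\mathbb E_X\langle q_{Y|X}-p_{Y|X},\ell(f(X))\rangle$. The entries of $q_{Y|X}-p_{Y|X}$ sum to zero, so $\ell$ may be replaced by $\ell^\circ$. Apply the Cauchy–Schwarz inequality. ∎

It is shown in [1] that $\|q_{Y|x}-p_{Y|x}\|_2^2$ equals the sum $F(\theta,q_{Y|x})+G(\theta,q_{Y|x})$ of the two gradient terms used there. Since $\|\ell^\circ\|_2\le\|\ell\|_2$, the quantity $\Psi(f)$ never exceeds the fitting term of [1].

## 5 Bound on Generalization Error

By Lemma 2, the task is to estimate $\tau$ with small relative error. The obstacle is that $M$ has a corner at every positive integer. The corner at $1$ determines the optimal constant.

### 5.1 Upper bound

We work with the even function $g(w)=P_{\lfloor w^2\rfloor}(w^2)$, so that $M(w^2)=w^2g(w)$.

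**Lemma 3.** *The function $g$ has the following properties.*

1. *$g(w)\asymp(1+|w|)^{-1}$, and $|g'(w)|\lesssim(1+|w|)^{-2}$ almost everywhere.*
2. *$g(v)\le(1+c_0|v-w|)\,g(w)$ for an absolute constant $c_0$.*
3. *The distribution $g''$ is a measure with $|g''|\le2g\,\mu$, where $\mu$ is a positive measure satisfying $\mu(I)\le1+4|I|$ for every interval $I$.*

*Proof.* On $j<w^2<j+1$,
$$(\log g)'=-2(w^2-j)/w,\qquad(\log g)''=-2-2j/w^2\in[-4,-2].$$
Thus $|(\log g)'|\le2\min\{|w|,1/|w|\}\le2$. Together with Stirling's formula at $w^2=j$, this gives part 1. Part 2 follows from $|(\log g)'|\le2$ when $|v-w|\le1$, and from part 1 otherwise.

Between the corners, $|g''|\le4g$. At $\pm\sqrt j$ with $j\ge1$, the derivative $g'$ jumps by $2g(\sqrt j)/\sqrt j$. So we take $\mu$ to be twice Lebesgue measure, plus atoms of mass $j^{-1/2}$ at $\pm\sqrt j$. Since $j^{-1/2}\le\min\{1,\,2(\sqrt j-\sqrt{j-1})\}$, the atoms in $I$ have total mass at most $1+2|I|$. ∎

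**Lemma 4.** *For every $b>\beta$ there is a real, even, continuous, rapidly decreasing function $\rho$ such that $\|\rho\|_\infty\le b$ and $|u|-\rho(u)$ has type 1.*

*Proof.* Choose $B$ of type 1 with $\sup_u||u|-B(u)|<b$. By symmetrizing, we may take $B$ real and even. Choose an even Schwartz function $\psi$ of type 1 with $0\le\psi\le\psi(0)=1$, and let $\psi_0=\psi/\int\psi$. For small $s>0$ put
$$r(u)=|u|(1-\psi(su)),\qquad \rho_1(u)=(|u|-B(u))\psi(su)+r(u)-(\psi_0*r)(u).$$
Then $|u|-\rho_1(u)=B(u)\psi(su)+(\psi_0*r)(u)$ has type $1+s$.

The function $r$ is $C^2$, and $r''$ is rapidly decreasing with $\|r''\|_\infty=O(s)$. Since $\psi_0$ is an even probability density, Taylor's formula gives
$$|r-\psi_0*r|(u)\le\tfrac12\int\psi_0(v)\,v^2\sup_{|w-u|\le|v|}|r''(w)|\,dv .$$
The right side is uniformly $O(s)$ and rapidly decreasing in $u$. For small enough $s$, the function $\rho(u)=(1+s)\rho_1(u/(1+s))$ has all the required properties. ∎

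Fix such a $\rho$ and let $K=\frac12(|u|-\rho)''$. Its Fourier transform $1+\frac12\omega^2\hat\rho(\omega)$ is smooth and supported in $[-1,1]$, so $K$ is an even Schwartz function. For $\sigma\ge1$ put
$$K_\sigma(u)=\sigma K(\sigma u),\qquad g_\sigma=K_\sigma*g,\qquad M_\sigma(\lambda)=\lambda\,g_\sigma(\sqrt\lambda).$$
The function $g_\sigma$ is even and has type $\sigma$, so $M_\sigma$ is entire. Define coefficients $h_\sigma(j)$ and a statistic $T_\sigma$ by
$$e^\lambda M_\sigma(\lambda)=\sum_{j\ge0}h_\sigma(j)\frac{\lambda^j}{j!},\qquad T_\sigma=\frac1n\sum_zh_\sigma(N_z).$$
Thus $\mathbb Eh_\sigma(N)=M_\sigma(\lambda)$ for $N\sim\mathrm{Poi}(\lambda)$. Since $h_\sigma(0)=0$, only observed instances contribute to $T_\sigma$.

**Lemma 5.** *For all $\lambda\ge0$ and all integers $i,j\ge0$,*
$$|M_\sigma(\lambda)-M(\lambda)|\le\big(b/\sigma+O(\sigma^{-2})\big)M(\lambda),\tag{2}$$
$$|h_\sigma(i)-h_\sigma(j)|\le A\,|\sqrt i-\sqrt j|,\qquad\text{where }1\le A\lesssim\sigma e^{\sigma^2/8}.\tag{3}$$

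*Proof.* Put $\rho_\sigma(u)=\rho(\sigma u)/\sigma$. The kernel $K_\sigma$ is the unit mass at $0$ minus $\frac12\rho_\sigma''$, so $g-g_\sigma=\frac12\rho_\sigma*g''$. By Lemma 3,
$$|g-g_\sigma|(w)\le\frac{g(w)}\sigma\int\rho^*(\sigma(w-v))\,\mu(dv),\qquad\rho^*(u):=\sup_{|v|\ge|u|}|\rho(v)|\Big(1+\frac{c_0|v|}\sigma\Big).$$
The superlevel sets of $\rho^*$ are intervals. Integrating $\mu(I)\le1+4|I|$ over the levels bounds the integral by
$$\rho^*(0)+4\|\rho^*\|_1/\sigma\le b+O(1/\sigma).$$
This proves (2).

For (3), note that convolution with $K_\sigma$ preserves the upper bounds in part 1 of Lemma 3, uniformly in $\sigma\ge1$. Hence
$$wM_\sigma'(w^2)=wg_\sigma(w)+\tfrac12w^2g_\sigma'(w)$$
has type $\sigma$ and is $O(1)$ on $\mathbb R$. By (1), $|M_\sigma'(\zeta)|\lesssim|\zeta|^{-1/2}e^{\sigma y}$ for complex $\zeta\ne0$, where $y=|\operatorname{Im}\sqrt\zeta|$.

The difference $h_\sigma(j+1)-h_\sigma(j)$ is the $j$-th derivative of $e^\zeta M_\sigma'(\zeta)$ at $0$. On the circle $\zeta=je^{i\vartheta}$ with $j\ge1$, we have $y=\sqrt j\,|\sin(\vartheta/2)|$ and $\operatorname{Re}\zeta=j-2y^2$. Cauchy's formula and $j!\le e\sqrt j\,(j/e)^j$ give
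$$|h_\sigma(j+1)-h_\sigma(j)|\lesssim\int_0^\pi e^{\sigma y-2y^2}\,d\vartheta .$$
Substitute $u=\sqrt j\,\vartheta/\pi$, so that $u\le y$. The integrand is always at most $e^{\sigma^2/8}$, and it is at most $e^{-u^2}$ when $u\ge\sigma$. So the integral is $O(\sigma e^{\sigma^2/8}/\sqrt j)$. Also $h_\sigma(1)=g_\sigma(0)=O(1)$. Summing the increments proves (3). ∎

**Lemma 6.** *If $\Lambda\ge2$, then with probability at least $1-\delta\varepsilon^2/2$,*
$$|T_\sigma-\tau|\le\big(b/\sigma+O(\sigma^{-2})\big)\tau+O\big(\sigma^4e^{\sigma^2/4}\Lambda\varepsilon^2\big).$$

*Proof.* Let $N,N'$ be independent $\mathrm{Poi}(\lambda)$ variables. We first check that
$$\mathbb E\cosh(\sqrt N-\sqrt{N'})-1\lesssim\min\{\lambda,1\}.$$
For $\lambda\le1$, use $|\sqrt N-\sqrt{N'}|\le|N-N'|$ and $\mathbb E\cosh(N-N')=e^{2\lambda(\cosh1-1)}$. For $\lambda\ge1$, use $|\sqrt N-\sqrt\lambda|\le|N-\lambda|/\sqrt\lambda$ and $\mathbb Ee^{|N-\lambda|/\sqrt\lambda}\le2e$.

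Recall that $\min\{\lambda,1\}\le eM(\lambda)$, and that $\cosh(cu)-1\le c^2(\cosh u-1)$ for $|c|\le1$. Symmetrization and (3) therefore give, for $|s|\le1/A$ and an absolute constant $c_1\ge1$,
$$\mathbb Ee^{s(h_\sigma(N)-M_\sigma(\lambda))}\le\mathbb E\cosh\big(sA(\sqrt N-\sqrt{N'})\big)\le\exp\big(c_1s^2A^2M(\lambda)\big).$$

Suppose for the moment that the counts are independent, with $N_z\sim\mathrm{Poi}(n\bar q(z))$. Put $\tau_\sigma=\frac1n\sum_zM_\sigma(n\bar q(z))$. Multiplying over $z$, with Fatou's lemma if $\mathcal Z$ is infinite, gives
$$\mathbb Ee^{sn(T_\sigma-\tau_\sigma)}\le e^{c_1s^2A^2n\tau}.$$
Chernoff's bound with $s=\pm(c_1A^2\sigma^2)^{-1}$ shows that
$$|T_\sigma-\tau_\sigma|\le\tau/\sigma^2+4c_1A^2\sigma^2\Lambda\varepsilon^2$$
except with probability $2e^{-4\Lambda t}$.

The actual counts are distributed as these Poisson counts conditioned on summing to $n$. That event has probability at least $1/(e\sqrt n)$. Using $\sqrt n=\sqrt t/\varepsilon$ and $4\Lambda t\ge3\Lambda+2t$, the actual failure probability is at most
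$$2e\sqrt t\,e^{-2t}\varepsilon^2\le2e^{-t}\varepsilon^2=\delta\varepsilon^2/2 .$$
Finally, (2) bounds $|\tau_\sigma-\tau|$. ∎

**Definition 3 (Empirical uncertainty).** Given $\gamma>0$, construct $T_\sigma$ with $b=\beta+\gamma/4$. Put $b_1=\beta+\gamma/2$ and $r_\sigma=\Lambda^4e^{\sigma^2/4}\varepsilon^2$. For small $\varepsilon$, define
$$\hat\tau=\min_{\sigma>0:\ \sigma^2\in\mathbb Z\cap[\Lambda,8\Lambda]}\ \frac{T_\sigma+r_\sigma}{1-b_1/\sigma},\qquad U=\hat\tau+\tfrac54\varepsilon .$$

**Theorem 2 (Bound on generalization error).** *For every $\gamma>0$ there is $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, then for every $\bar q$, with probability at least $1-\delta$,*
$$\Delta\le U\le\Big(1+\frac{\beta+\gamma}{\sqrt{\log(\max\{\Delta,\varepsilon\}/\varepsilon^2)}}\Big)\Delta+3\varepsilon.\tag{4}$$
*On this event, $\mathrm{gen}(\ell,f)\le LU$ for every model $f$.*

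*Proof.* For small $\varepsilon$, the grid in Definition 3 has at most $1/\varepsilon$ points, and $\sigma^4\Lambda=O(\Lambda^3)$ on it. By Lemma 6, with probability at least $1-\delta\varepsilon/2$, every grid point satisfies
$$|T_\sigma-\tau|\le(b_1/\sigma)\tau+r_\sigma .$$
On this event, for every grid point,
$$\tau\le\hat\tau\le\frac{(1+b_1/\sigma)\tau+2r_\sigma}{1-b_1/\sigma}.$$

For $s\in[\varepsilon,1]$, put $\Lambda_s=\log(s/\varepsilon^2)\in[\Lambda,2\Lambda]$ and choose $\sigma^2=\lfloor4\Lambda_s-24\log\Lambda\rfloor$. For small $\varepsilon$ this is a grid point, with $\sigma=(2-o(1))\sqrt{\Lambda_s}$ and $r_\sigma\le s/\Lambda^2$. With $b_2=\beta+3\gamma/4$, we obtain
$$\tau\le\hat\tau\le\big(1+b_2/\sqrt{\Lambda_s}\big)\tau+s/\Lambda\qquad\text{for all }s\in[\varepsilon,1].\tag{5}$$

By Lemma 2, $|\Delta-\tau|\le\frac54\varepsilon$ except with probability $\delta/2$. When both events hold, $U\ge\Delta$. Taking $s=\max\{\Delta,\varepsilon\}$ in (5) also gives
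$$U\le\big(1+b_2/\sqrt{\Lambda_s}\big)\big(\Delta+\tfrac54\varepsilon\big)+(\Delta+\varepsilon)/\Lambda+\tfrac54\varepsilon .$$
For small $\varepsilon$ this implies (4). The last claim is Lemma 1. ∎

### 5.2 Lower bound

We now build two random distributions whose samples are hard to tell apart, but whose values of $\Delta$ differ by the factor in (4).

**Lemma 7.** *For $0<b<\beta$ there is a real Schwartz function $\phi$ with $\hat\phi=0$ on $[-1,1]$, $\int|\phi|=2$, and $\int|u|\phi(u)\,du\ge2b$.*

*Proof.* Suppose not. Then $\phi\mapsto\int|u|\phi$ has norm at most $b$, with respect to the $L^1$ norm, on the space of real Schwartz functions with $\hat\phi=0$ on $[-1,1]$. By the Hahn–Banach theorem it is represented by some $\rho\in L^\infty$ with $\|\rho\|_\infty\le b$. Then $|u|-\rho$ annihilates that space and its complexification, so its Fourier transform is supported in $[-1,1]$. It therefore agrees almost everywhere with a function of type 1, which contradicts $b<\beta$. ∎

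**Lemma 8.** *Fix $a\in(0,1)$, $b\in(0,\beta)$ and $0<\kappa<a/7$. Put*
$$J=\lceil\varepsilon^{-\kappa}\rceil,\qquad\sigma=2\sqrt{(2-a+7\kappa)\Lambda}.$$
*For small $\varepsilon$ there are probability measures $\pi_\pm$ on $[0,J]$ such that the means $\bar M_\pm=\int M\,d\pi_\pm$ and the Poisson mixtures $Q_\pm(j)=\int P_j\,d\pi_\pm$ satisfy*
$$\bar M_\pm=e^{-1}+O(1/\sigma),\qquad\frac{\bar M_+}{\bar M_-}\ge1+\frac{2b}\sigma-O(\sigma^{-2}),\qquad D_{KL}(Q_-\|Q_+)\lesssim\varepsilon^{2-a+\kappa}.$$

*Proof.* Take $\phi$ from Lemma 7. All its moments vanish, so its positive and negative parts are probability densities with the same mean. Let $\xi_\pm$ have these densities, and put $W_\pm=1+\xi_\pm/\sigma$. Define $\pi_\pm$ as follows. With probability $J^{-2}$, draw $\lambda$ uniformly from $\{0,1,\dots,J\}$. Otherwise, take $\lambda=\min\{W_\pm^2,J/2\}$.

*The means.* The function $M(w^2)$ equals $w^2e^{-w^2}$ just to the left of $1$ and $w^4e^{-w^2}$ just to the right. It is at most $w^2$ everywhere. Hence, for all real $u$,
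$$e\,M((1+u)^2)=1+u+|u|+O(u^2).$$
The truncation and the uniform component change the mean of $M$ by $O(1/J)=O(\sigma^{-2})$. Therefore
$$e\bar M_\pm=1+\mathbb E(\xi_\pm+|\xi_\pm|)/\sigma+O(\sigma^{-2}).$$
Since $\mathbb E\xi_+=\mathbb E\xi_-$ and $\mathbb E|\xi_+|-\mathbb E|\xi_-|\ge2b$, the first two claims follow.

*The divergence.* Let $H_j(w)=P_j(w^2)$. For real $v,y$,
$$|H_j(v+iy)|=e^{2y^2}P_j(v^2+y^2)\le e^{2y^2}\min\{1,(j+1)/v^2\},$$
because $P_j(\lambda)=(j+1)P_{j+1}(\lambda)/\lambda$. Shifting the Fourier integral to the line with $|y|=|\omega|/4$ on which $e^{-i\omega w}$ is small gives
$$|\hat H_j(\omega)|\le4\sqrt{j+1}\,e^{-\omega^2/8}.$$
The characteristic functions of $W_+$ and $W_-$ agree on $[-\sigma,\sigma]$. By Fourier inversion,
$$|\mathbb EH_j(W_+)-\mathbb EH_j(W_-)|\lesssim\sqrt{j+1}\,e^{-\sigma^2/8}.$$
Since $\phi$ is rapidly decreasing, $\Pr(W_\pm^2>J/2)\le\varepsilon^2\le e^{-\sigma^2/8}$ for small $\varepsilon$.

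For $j\le J$ we thus have $|Q_+(j)-Q_-(j)|\lesssim\sqrt J\,e^{-\sigma^2/8}$. The atom at $\lambda=j$ gives $Q_+(j)\gtrsim J^{-4}$.

For $j>J$, the function $P_j$ increases on $[0,J]$. The atom at $\lambda=J$ then gives
$$|Q_+(j)-Q_-(j)|\le P_j(J/2)\le P_j(J)\le2J^3Q_+(j).$$

Combining the two ranges,
$$D_{KL}(Q_-\|Q_+)\le\sum_j\frac{(Q_+(j)-Q_-(j))^2}{Q_+(j)}\lesssim J^6e^{-\sigma^2/4}+J^3\Pr(\mathrm{Poi}(J/2)>J).$$
The first term is $O(\varepsilon^{2-a+\kappa})$. The second is at most $J^3e^{-J/6}$, which is smaller than any fixed power of $\varepsilon$. ∎

**Theorem 3 (Optimality).** *Fix $a\in(0,1)$ and $\gamma\in(0,\beta)$. Let $\delta\le1/3$ and $|\mathcal Z|\ge n$, and let $\varepsilon$ be small enough in terms of $a$ and $\gamma$. Suppose that a statistic $V=V(S^n)$ satisfies $\Pr(V\ge\Delta)\ge1-\delta$ for every $\bar q$. Then there is a $\bar q$ under which, with probability at least $1/2$,*
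$$\frac{\varepsilon^a}3\le\Delta\le\varepsilon^a\qquad\text{and}\qquad V\ge\Big(1+\frac{\beta-\gamma}{\sqrt{\log(\Delta/\varepsilon^2)}}\Big)\Delta.\tag{6}$$

*Proof.* Apply Lemma 8 with $b=\beta-\gamma/2$, and with $\kappa<a/7$ so small that
$$\frac b{\sqrt{2-a+7\kappa}}>\frac{\beta-\gamma}{\sqrt{2-a}}.\tag{7}$$
Put $k=\lceil n\varepsilon^a\rceil$ and $\alpha=k/n=(1+o(1))\varepsilon^a$. Choose distinct instances $z_0,\dots,z_k$. Let $\lambda_0=n(1+\sqrt\varepsilon)$, draw $\lambda_1,\dots,\lambda_k$ independently from $\pi_\pm$, and set
$$\bar q(z_i)=\lambda_i\Big/\sum_{j=0}^k\lambda_j .$$
Write $\mathbb P_\pm$ for the resulting joint laws of $\bar q$ and the sample.

*Step 1: the value of $\Delta$.* We have $n\bar q(z_i)=c\lambda_i$, where $0\le1-c\le\sqrt\varepsilon+\alpha J$. Since $M$ is nondecreasing and 1-Lipschitz, and $M(n)\le\sqrt n/2$,
$$\Big|\tau-\frac1n\sum_{i=1}^kM(\lambda_i)\Big|\le\alpha J(\sqrt\varepsilon+\alpha J)+\frac\varepsilon2\le\frac\alpha{3\Lambda}.$$
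By Hoeffding's inequality, $\frac1k\sum_{i=1}^kM(\lambda_i)$ is within $1/(3\Lambda)$ of $\bar M_\pm$, except with probability $2\exp(-2k/(9\Lambda^2J^2))$. By Lemma 2, $|\Delta-\tau|\le\alpha/(3\Lambda)$, except with probability $2\exp(-n\alpha^2/(8\Lambda^2))$.

Now $k\ge t\varepsilon^{a-2}$ and $n\alpha^2\ge t\varepsilon^{2a-2}$. So both exponents, divided by $t$, tend to $-\infty$. For small $\varepsilon$ it follows that
$$\mathbb P_\pm\big(|\Delta/\alpha-\bar M_\pm|>1/\Lambda\big)\le\delta/10.\tag{8}$$

*Step 2: indistinguishability.* Given the intensities, extend $S^n$ to an infinite i.i.d. sequence, and independently draw $n'\sim\mathrm{Poi}(\sum_{i=0}^k\lambda_i)$. Under $\mathbb P_\pm$, the counts of the first $n'$ terms have law $\mathrm{Poi}(\lambda_0)\otimes Q_\pm^{\otimes k}$. Given these counts, the $n'$ terms are in uniformly random order under both laws.

Put $v=\alpha(\bar M_+-1/\Lambda)$. The event $E=\{n'\ge n,\ V(S^n)<v\}$ is determined by the first $n'$ terms. Writing $\mathrm{kl}$ for the divergence between Bernoulli laws, the data processing inequality gives
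$$\mathrm{kl}\big(\mathbb P_-(E),\mathbb P_+(E)\big)\le kD_{KL}(Q_-\|Q_+)\lesssim\varepsilon^\kappa t.\tag{9}$$
The validity of $V$ and (8) give $\mathbb P_+(E)\le1.1\,\delta<0.4$. The ratio $\mathrm{kl}(0.4,1.1\delta)/\log(4/\delta)$ is continuous and positive on $(0,1/3]$, and it tends to $0.4$ as $\delta\to0$. It is thus bounded below by a positive constant. For small $\varepsilon$, (9) forces $\mathbb P_-(E)<0.4$.

*Step 3: conclusion.* Chebyshev's inequality for the count of $z_0$ gives $\mathbb P_-(n'<n)\le2/(n\varepsilon)\le2\varepsilon$. So with $\mathbb P_-$-probability at least $0.6-2\varepsilon-\delta/10\ge1/2$, we have both $V\ge v$ and $|\Delta/\alpha-\bar M_-|\le1/\Lambda$. On this event, $\Delta=(e^{-1}+o(1))\varepsilon^a$ and
$$\frac V\Delta\ge\frac{\bar M_+-1/\Lambda}{\bar M_-+1/\Lambda}\ge1+\frac b{\sqrt{(2-a+7\kappa)\Lambda}}-O(1/\Lambda).$$
Since $\log(\Delta/\varepsilon^2)=(2-a)\Lambda+O(1)$, inequality (7) yields (6). As $\mathbb P_-$ is a mixture over $\bar q$, some $\bar q$ gives (6) probability at least $1/2$. ∎

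At the scale in (6), $\varepsilon=o(\Delta/\sqrt\Lambda)$. Hence $\beta$ cannot be lowered in (4), even if $3\varepsilon$ is replaced by any other constant multiple of $\varepsilon$.

## 6 Bound on Expected Risk

Combining the last two sections gives the main result.

**Theorem 4 (Bound on expected risk).** *Let $\gamma>0$ and $\varepsilon\le\varepsilon_0(\gamma)$. For every $\bar q$, with probability at least $1-\delta$, the statistic $U$ satisfies (4), and*
$$R_\ell(f,\bar q)\le R_\ell(f,p)+\Psi(f)+L\,U\tag{10}$$
*holds simultaneously for all models $f$ and all losses $\ell$ with values in $[0,L]$.*

*Conversely, suppose that a statistic $V$ can replace $U$ in (10) with the same guarantee. Then, under the conditions on $a,\gamma,\delta,\varepsilon,\mathcal Z$ in Theorem 3, there is a $\bar q$ under which (6) holds with probability at least $1/2$.*

*Proof.* By the triangle inequality,
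$$R_\ell(f,\bar q)\le R_\ell(f,p)+\mathrm{fit}(\ell,f)+\mathrm{gen}(\ell,f).$$
Theorems 1 and 2 give (10).

For the converse, apply (10), with $V$ in place of $U$, to the loss and models of Lemma 1. As their predictions tend to $q_{Y|x}$, we have $\Psi(f)\to0$ and $R_{\ell^*}(f,p)-R_{\ell^*}(f,q)\to0$. The inequality therefore implies $V\ge\Delta$, and Theorem 3 applies. ∎

The hypothesis $\varepsilon\le\varepsilon_0$ asks only that $n$ be at least a constant multiple of $\log(4/\delta)$. For smaller $n$, put $U=1$. Then (10) holds for every $n$ and $\delta$, and in this remaining range $U\le\varepsilon/\varepsilon_0$.

## 7 Application to Classification Uncertainty

We now return to the Bayesian setting of [1].

**Corollary 1.** *Let $\bar q$ be drawn from an arbitrary prior, and let $C(q)$ be the corresponding classification uncertainty. If $\varepsilon$ is small enough in terms of $\gamma$ alone, then with probability at least $1-\delta$ over $\bar q$ and $S^n$,*
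$$\sup_f\mathrm{gen}(\ell,f)\le LU\le L\Big(1+\frac{\beta+\gamma}{\sqrt\Lambda}\Big)\sqrt{C(q)}+3L\sqrt{\frac{\log(4/\delta)}n}.$$

*Proof.* The inequality $\Delta\le U$ needs only (5) and one side of Lemma 2. It therefore fails with probability at most $\delta\varepsilon/2+\delta/4$.

By Markov's inequality, outside a set of samples of probability $\delta/4$, the posterior probability that (5) fails is at most $2\varepsilon$. For the remaining samples, (5) with $s=\varepsilon$ and the fact that $\tau\ge0$ give
$$(1-2\varepsilon)(\hat\tau-\varepsilon/\Lambda)\le(1+b_2/\sqrt\Lambda)\,\mathbb E[\tau\mid S^n].$$

Let $\xi=\mathbb E[\Delta\mid\bar q]-\Delta$. Jensen's inequality and Lemma 2 give $\mathbb Ee^{s\mathbb E[\xi\mid S^n]}\le e^{s^2/(8n)}$. So $\mathbb E[\xi\mid S^n]\le\varepsilon/\sqrt2$, except with probability $\delta/4$. In that case, Lemma 2 and the inequalities of Pinsker and Jensen give
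$$\mathbb E[\tau\mid S^n]\le\mathbb E[\Delta\mid S^n]+\tfrac54\varepsilon\le\sqrt{C(q)}+\tfrac54\varepsilon .$$
Substituting into $U=\hat\tau+\frac54\varepsilon$ proves the claim for small $\varepsilon$. The failure probabilities sum to at most $\delta$. ∎

Thus the factor $\delta^{-1/2}$ of [1] is replaced by $1+o(1)$, at the price of an additive term that does not depend on the support size or the prior.

The probability in Corollary 1 includes the draw of the sample, whereas the inequality of [1] holds conditionally on each sample. For arbitrary priors this change is necessary. Let $q=(\frac12,\frac12)$, and choose a two-point prior whose posterior puts mass $1-2\delta$ on $q$ and mass $2\delta$ on $(\frac34,\frac14)$. Then $C(q)\asymp\delta$ for every even $n$, while $\Delta=\frac14$ with posterior probability $2\delta$.

## 8 Conclusion

We have replaced the generalization term in the expected risk bound of [1] by a statistic of the sample counts. It matches the worst-case generalization error with leading constant one, and its relative excess is optimal, with Bernstein's constant as the exact coefficient.

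The threshold $\varepsilon_0$ has not been made explicit, and the constant in the additive term $3\varepsilon$ has not been optimized. The optimality statement concerns generalization terms that hold for all models. When instances almost never repeat, $\Delta$ is close to one, and an informative bound must use properties of the model class or of the training algorithm.
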